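# On the Cost of Maximizing the $k$th Margin by Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$th margin of a voting classifier is the $k$th smallest of its margins on the training sample. Gao and Zhou (2013) showed that, for constant $k$, it controls the generalization error as well as the minimum margin does. The minimum margin over $m$ examples can be maximized to accuracy $\epsilon$ with $O(\epsilon^{-2}\ln m)$ calls to the base learner. We ask how many calls the $k$th margin takes, and prove that the answer is
$$\big(\Theta(1)/\epsilon\big)^{k+1}\ln m ,$$
with absolute constants, for all small $\epsilon$ and all $k\le\epsilon^{20}m$. Thus each example that may be ignored multiplies the cost of boosting by a factor of order $1/\epsilon$. The upper bound is attained by a deterministic booster. The lower bound is unconditional and holds for randomized boosters with an exact base learner, even if they only estimate the optimal value. For every fixed $k$, we also determine how much is saved by ignoring more examples than the optimal classifier does.

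*Keywords:* boosting, margin theory, $k$th margin, oracle complexity

## 1. Introduction

Margin theory attributes the success of `AdaBoost` to the large margins that it produces on the training sample (Schapire et al., 1998). This suggests designing boosters that maximize whichever statistic of the margins appears in a generalization bound. For the minimum margin, that program began with `arc-gv` (Breiman, 1999), and its cost is now understood. On large samples, order $\epsilon^{-2}\ln m$ calls to the base learner are sufficient for accuracy $\epsilon$ (Rätsch and Warmuth, 2005) and also necessary (Klein and Young, 1999).

A single mislabeled example can ruin the minimum margin, however, and maximizing it need not improve the test error (Breiman, 1999; Reyzin and Schapire, 2006). Gao and Zhou (2013) gave a bound in terms of the *$k$th margin*, which disregards the $k-1$ worst examples. They observed that all constant values of $k$ give bounds of the same order, and that optimizing over $k$ essentially recovers the Emargin bound of Wang et al. (2011). Statistically, the second or third margin is as good a target as the first. Is it also as easy to reach?

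The $k$th margin is not a concave function of the voting weights, so the usual analyses of boosting do not apply. One can boost once for each choice of the ignored examples, at the price of a factor $\binom m{k-1}$. We know of no better general bound on the number of calls, and of no earlier lower bound that grows with $k$.

We determine the cost in this paper. We first give a booster that makes at most $(8/\epsilon)^{k+1}\ln m$ calls, so the dependence on the sample size stays logarithmic. We then prove that every booster needs $(c/\epsilon)^{k+1}\ln m$ calls, for an absolute constant $c>0$. In particular, the second margin costs $\Theta(\epsilon^{-3}\ln m)$ calls and the third costs $\Theta(\epsilon^{-4}\ln m)$. Finally, for fixed $k$, we show that ignoring $\lambda$ times as many examples divides the cost by $\Theta(\lambda^{k-1})$, for $\lambda$ up to order $1/\epsilon$.

Sections 2 and 3 fix the model and review earlier work. Section 4 describes the booster, and Section 5 states the lower bounds and their consequences. All proofs are in Section 6, and Section 7 lists what remains open.

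## 2. Notations

Let $S=\{(x_1,y_1),\dots,(x_m,y_m)\}$ be a sample with labels in $\{-1,+1\}$, and write $[m]=\{1,\dots,m\}$. Let $\mathcal H$ be a class of $\pm1$-valued base classifiers, and let $\mathcal C(\mathcal H)$ be its convex hull. We identify a voting classifier $f\in\mathcal C(\mathcal H)$ with its vector of margins $f(i)=y_if(x_i)$. A class is then a nonempty subset of $\{-1,+1\}^m$, and every such subset can occur.

The $k$th smallest coordinate of $f$ is denoted by $\operatorname{mar}_k(f)$, and
$$\rho_k(\mathcal H)=\max_{f\in\mathcal C(\mathcal H)}\operatorname{mar}_k(f).$$
If a zero margin counts as an error, then $\operatorname{mar}_k(f)>0$ says that $f$ errs on fewer than $k$ examples.

In a *call* to the base learner, one submits $w\in\mathbb R^m$ and receives an $h\in\mathcal H$ with the largest *edge* $\langle w,h\rangle$. Ties are broken by a fixed order on $\mathcal H$, which subclasses inherit. A *booster* is a possibly randomized algorithm that accesses $\mathcal H$ only through calls, and outputs a convex combination of the classifiers received. Its running time is unrestricted. Our boosters submit only probability distributions. Our lower bounds allow every real $w$, so they also cover boosters that relabel examples.

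For $K\ge k$, let $Q(m,k,K,\epsilon)$ be the least $Q$ for which some booster makes at most $Q$ calls and, for every class, outputs with probability at least $2/3$ an $f$ satisfying
$$\operatorname{mar}_K(f)\ge\rho_k(\mathcal H)-\epsilon .$$
Our main object is $Q(m,k,\epsilon)=Q(m,k,k,\epsilon)$. Throughout, $r=k-1$. The letters $c$ and $C$ denote positive absolute constants, which may change between statements.

## 3. Background

The following bound motivates our question. It is not used in the proofs.

**Theorem 1** (Gao and Zhou, 2013). *Let $\mathcal H$ be finite, let $k$ be a constant with $m>4k$, and let $S$ be drawn i.i.d. from $D$. With probability at least $1-\delta$, every $f\in\mathcal C(\mathcal H)$ with $\theta=\operatorname{mar}_k(f)>\sqrt{8/|\mathcal H|}$ has*
$$\Pr_D[yf(x)<0]\le\frac{\ln|\mathcal H|}{m}+\frac2m\Big(\frac{8\ln(2|\mathcal H|)}{\theta^2}\ln\frac{2m^2}{\ln|\mathcal H|}+\ln|\mathcal H|+\ln\frac{km^{k-1}}{\delta}\Big).$$

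Bounds of this type have since been made tight by Larsen and Schalburg (2025). They do not say how to find a classifier with a large $k$th margin.

For $k=1$, the lower bounds of Klein and Young (1999) and Grønlund et al. (2019) show that every short vote has a poor minimum margin. Such arguments cannot give more than order $\epsilon^{-2}\ln m$ for any $k$, because a random vote of that length approximates all margins of any $f$ to within $\epsilon$. A larger lower bound must come from the difficulty of *finding* the right base classifiers.

For $k\ge2$, `DirectBoost` (Zhai et al., 2013) ascends an order statistic of the margins directly, but it stops at a coordinatewise local maximum. Soft-margin boosters maximize a concave substitute, the average of the $K$ smallest margins, to accuracy $\epsilon/2$ with $O(\epsilon^{-2}\ln m)$ calls (Warmuth et al., 2007; Shalev-Shwartz and Singer, 2010). The optimal average is at least $\rho_k-2r/K$, so
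$$Q(m,k,K,\epsilon)=O(\epsilon^{-2}\ln m)\quad\text{for }K\ge4k/\epsilon. \tag{1}$$
For Euclidean halfspaces, a comparable increase in the number of errors is unavoidable when a convex loss is minimized (Long and Servedio, 2011; Ben-David et al., 2012).

When $\mathcal H$ is listed explicitly, Diakonikolas et al. (2020) lose only a constant factor in the number of margin errors, in time $|\mathcal H|^{O(\epsilon^{-2})}\operatorname{poly}(m)$. They show that this exponent is optimal under the Gap Exponential Time Hypothesis. Their results concern running time in terms of $|\mathcal H|$, whereas we count calls in terms of $k$.

## 4. A Booster for the $k$th Margin

Suppose that we delete a set $R$ of examples and maximize the minimum margin on the rest. If the result is poor, then some distribution met along the way admitted no large edge. That distribution must put weight of order $\epsilon$ on the examples ignored by the optimal classifier, so it indicates which example to delete next.

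Sampling from this distribution would be an instance of randomized branching, a standard method in parameterized algorithms (e.g., Becker et al., 2000). Algorithm 1 avoids randomness by following all sufficiently likely branches.

> **Algorithm 1.** Input: $m$, $k$ and $\epsilon$. Put $\tau=\epsilon/4$ and $N=\lceil8\epsilon^{-2}\ln m\rceil$.
>
> **Subroutine** $\mathrm{Boost}(R)$. For $t=1,\dots,N$, submit the distribution on $[m]\setminus R$ given by $w_t(i)\propto\exp\big(-\frac\epsilon2\sum_{s<t}h_s(i)\big)$, and receive $h_t$. Return $f_R=\frac1N\sum_th_t$, together with a distribution $w_R=w_t$ that minimizes $\langle w_t,h_t\rangle$ over $t$.
>
> **Initialization.** Set $\omega(\emptyset)=1$, and $\omega(R)=0$ for all other $R\subseteq[m]$.
>
> **For** $j=0,\dots,r$, and for each $R$ with $|R|=j$ and $\omega(R)\ge2^{-k}\tau^j$:
> 1. Run $\mathrm{Boost}(R)$.
> 2. If $j<r$, add $\omega(R)w_R(i)$ to $\omega(R\cup\{i\})$ for every $i\notin R$.
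>
> **Output** the computed $f_R$ with the largest $k$th margin.

**Theorem 2.** *Let $m\ge2$, $k\in[m]$ and $0<\epsilon\le1$. For every class $\mathcal H$, Algorithm 1 makes at most $(8/\epsilon)^{k+1}\ln m$ calls and outputs an $f$ with $\operatorname{mar}_k(f)\ge\rho_k(\mathcal H)-\epsilon$.*

The proof is in Section 6.1. The algorithm does not need to know $\rho_k(\mathcal H)$, and its output is a vote of only $N$ base classifiers.

## 5. Main Results

Algorithm 1 looks wasteful: it restarts boosting on every branch, and never combines classifiers from different branches. Our main theorem shows that it is nevertheless optimal, apart from the constant 8.

Call $Q$ calls *insufficient for* $(m,k,K,\theta)$ if the following holds. For every randomized algorithm making at most $Q$ calls, there are classes $\mathcal H^-\subseteq\mathcal H^+\subseteq\{-1,+1\}^m$ with
$$\rho_k(\mathcal H^+)\ge\theta\qquad\text{and}\qquad\rho_K(\mathcal H^-)\le0,$$
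such that the algorithm, run on $\mathcal H^+$, receives only members of $\mathcal H^-$ with probability at least $3/4$. On that event, its runs on the two classes are identical.

**Theorem 3.** *There are absolute constants $c,\theta_0>0$ such that, for all $0<\theta\le\theta_0$, $k\ge1$ and $m\ge k\theta^{-20}$,*
$$(c/\theta)^{k+1}\ln m$$
*calls are insufficient for $(m,k,k,\theta)$.*

The proof is in Section 6.2. In words, a booster may be promised a vote with margin $\theta$ on all but $k-1$ examples, and still need this many calls merely to make fewer than $k$ training errors.

The hard classes are small enough for Theorem 1 to be meaningful. For fixed $k$ and $\theta$ they have $\ln|\mathcal H^+|=O(m^{2/3}\ln^2m)$, so its bound at margin $\theta$ tends to zero.

Theorems 2 and 3 together answer our question. The details are in Section 6.3.

**Corollary 1.** *There are absolute constants $c,\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$, $k\ge1$ and $m\ge k\epsilon^{-20}$,*
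$$(c/\epsilon)^{k+1}\ln m\;\le\;Q(m,k,\epsilon)\;\le\;(8/\epsilon)^{k+1}\ln m .$$
*The lower bound also holds for algorithms that only estimate $\rho_k(\mathcal H)$ to within $\epsilon$ with probability $2/3$. Both lower bounds remain true for classes closed under negation.*

The constants do not depend on $k$. Hence maximizing a small fixed quantile of the margin distribution takes exponentially many calls in $m$. By contrast, the average margin is maximized by one call.

Our last result, proved in Section 6.4, covers the range between Corollary 1 and Eqn. 1.

**Theorem 4.** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. Let $k\ge2$ and $\lambda\ge1$ be integers, and put $K=\lambda(k-1)+1$. If $0<\lambda\epsilon\le\epsilon_0$ and $m\ge K\epsilon^{-20}$, then*
$$\Big(\frac{c}{\ell\lambda\epsilon}\Big)^{k-1}\frac{\ln m}{\epsilon^2}\;\le\;Q(m,k,K,\epsilon)\;\le\;\Big(\frac{C}{\lambda\epsilon}\Big)^{k-1}\frac{\ln m}{\epsilon^2},$$
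*where $\ell=\min\{k,\ln(1/(\lambda\epsilon))\}$. For fixed $k$, the two sides agree up to a constant factor.*

Thus the dependence on $\epsilon$ returns to that of ordinary boosting only when the booster may ignore order $1/\epsilon$ times as many examples as the optimum. This is where soft-margin boosting already succeeds.

## 6. Proofs

We use the following standard inequalities.

**Lemma 1** (Hoeffding, 1963). *Let $X_1,\dots,X_n$ be independent with values in $[-b,b]$. Then $E\,e^{\alpha(X_i-EX_i)}\le e^{\alpha^2b^2/2}$ for all real $\alpha$, and for $z>0$,*
$$\Pr\Big[\max_{j\le n}\sum_{i\le j}(X_i-EX_i)\ge z\Big]\le\exp\Big(-\frac{z^2}{2nb^2}\Big).$$

### 6.1 Proof of Theorem 2

Fix $f^*$ with $\operatorname{mar}_k(f^*)=\rho_k$, and let $O$ index its $r$ smallest coordinates. The next lemma is based on the multiplicative-weights analysis of Freund and Schapire (1999), with the smallest edge used as in Rätsch and Warmuth (2005).

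**Lemma 2.** *If $|R|<K\le m$ and $\operatorname{mar}_K(f_R)<\rho_k-\epsilon$, then $w_R(O\setminus R)>\epsilon/4$.*

*Proof.* Put $\alpha=\epsilon/2$ and $\gamma_t=\langle w_t,h_t\rangle$. By Lemma 1, round $t$ multiplies the potential $\sum_{i\notin R}\exp(-\alpha\sum_{s<t}h_s(i))$ by at most $\exp(-\alpha\gamma_t+\alpha^2/2)$. The potential starts at most at $m$. Hence every $i\notin R$ satisfies
$$f_R(i)\ge\min_t\gamma_t-\frac\alpha2-\frac{\ln m}{\alpha N}\ge\min_t\gamma_t-\frac\epsilon2 .$$
Since $|R|<K$, the same lower bound holds for $\operatorname{mar}_K(f_R)$. The base learner is exact, so
$$\min_t\gamma_t\ge\langle w_R,f^*\rangle\ge\rho_k-2w_R(O).$$
The claim follows because $w_R$ vanishes on $R$. ∎

*Proof of Theorem 2.* The values $\omega(R)$ with $|R|=j$ sum to at most 1, so at most $2^k\tau^{-j}$ sets of size $j$ are processed. In total, at most $\frac83(8/\epsilon)^r$ sets are processed. Each takes $N\le10\epsilon^{-2}\ln m$ calls, which gives the stated count.

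Suppose that every computed $f_R$ has $k$th margin below $\rho_k-\epsilon$. Define
$$z_j=\tau^{-j}\sum_{R\subseteq O,\ |R|=j}\omega(R).$$
Unprocessed sets contribute at most $\binom rj2^{-k}$ to $z_j$. For $j<r$, Lemma 2 shows that each processed $R\subseteq O$ passes at least $\tau\omega(R)$ to subsets of $O$ of size $j+1$. Therefore $z_{j+1}\ge z_j-\binom rj2^{-k}$.

As $z_0=1$, we get $z_r\ge1/2$, so $O$ itself is processed. This contradicts Lemma 2 with $R=O$. ∎

### 6.2 Proof of Theorem 3

We construct many candidates for the set of ignored examples, such that a good vote must commit to one of them. We then arrange that each candidate takes a full run of boosting to test.

Let $O_1,\dots,O_M$ be subsets of a finite set $U$, and fix $\pi>0$. Given a random index $a\in[M]$, call $i\in U$ *heavy* if $\Pr[i\in O_a]>\pi$. The family is *$(L,K,\pi)$-rigid* if every distribution of $a$ with fewer than $K$ heavy points gives probability at least $1/2$ to some set of at most $L$ indices.

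Our first family is a multilevel code in the sense of Imai and Hirakawa (1977). Its distances decrease from level to level, so that it loses only a factor $C^r$ in size.

**Lemma 3.** *Let $r\ge1$ and $0<\pi\le1/100$. On at most $r/\pi$ points, there is a $(1,r+1,\pi)$-rigid family of $M$ sets of size $r$, with $(c/\pi)^r\le M\le\pi^{-r}$.*

*Proof.* Choose $q=2^b$ with $1/(100\pi)<q\le1/(50\pi)$. For $d\in[b]$, put $\delta_d=1/(2d^2)$, and let $C_d\subseteq\{0,1\}^r$ be a maximal set with pairwise Hamming distances greater than $\delta_dr$. The balls of radius $\delta_dr$ around $C_d$ cover the cube. Hence $|C_d|\ge2^{r(1-H_2(\delta_d))}$, where $H_2$ is the binary entropy.

Consider all binary $r\times b$ matrices $X$ whose $d$th column lies in $C_d$ for every $d$. Writing $X_g$ for the $g$th row, associate with $X$ the set
$$\{(g,X_g):g\in[r]\}\subseteq U=[r]\times\{0,1\}^b .$$
Since $\sigma=\sum_{d\ge1}H_2(\delta_d)$ is finite, the number of sets lies between $(2^{-\sigma}q)^r$ and $q^r$.

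Take a distribution on these matrices with at most $r$ heavy points. In each group $\{g\}\times\{0,1\}^b$, the inclusion probabilities sum to $1>q\pi$. So each group has a heavy point, and therefore exactly one.

Draw $X$ and $X'$ independently. Let $E_{g,d}$ be the event that $X_g$ and $X'_g$ first differ in position $d$. On this event, at least one of the two rows is not heavy. Given either row, the event leaves $q2^{-d}$ possible values for the other. Thus
$$\Pr[E_{g,d}]\le2q2^{-d}\pi .$$
If $d$ is the first column in which $X$ and $X'$ differ, then $E_{g,d}$ occurs for more than $\delta_dr$ values of $g$. By Markov's inequality,
$$\Pr[X\ne X']\le\sum_{d=1}^b\frac{2q2^{-d}\pi}{\delta_d}\le4q\pi\sum_{d\ge1}d^22^{-d}=24q\pi<\frac12 .$$
The most likely matrix has probability at least $\Pr[X=X']>1/2$. ∎

The next lemma lets a Hamming ball hide a slightly smaller one from any given call. For $\xi\in\{-1,+1\}^n$, let $\phi(w,\xi,s)$ be the maximum of $\langle w,v\rangle$ over sign vectors $v$ within Hamming distance $s$ of $\xi$.

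**Lemma 4.** *Let $\xi,\xi'$ be independent and identically distributed sign vectors with independent coordinates. For every $w\in\mathbb R^n$ and all integers $s'\ge0$, $\Delta\ge1$ and $s\ge s'+\Delta$,*
$$\Pr[\phi(w,\xi,s)<\phi(w,\xi',s')]\le\exp(-\Delta^2/(2n)).$$

*Proof.* Order the coordinates so that $|w_1|\ge\dots\ge|w_n|$, and put $w_{n+1}=0$. Let $Z_j$ count the $i\le j$ with $w_i\xi_i<0$, and define $Z'_j$ likewise. The best $v$ corrects the first $s$ such coordinates, or all of them if there are fewer. Hence
$$\phi(w,\xi,s)=\|w\|_1-2\sum_{j=1}^n(|w_j|-|w_{j+1}|)(Z_j-s)_+ .$$
The increments of $Z_j-Z'_j$ are independent, centered and in $[-1,1]$. By Lemma 1, outside an event of the stated probability, $Z_j-s\le Z'_j-s'$ for all $j$. Then $\phi(w,\xi,s)\ge\phi(w,\xi',s')$. ∎

We now turn a rigid family into a lower bound. Step 2 below develops the random-matrix argument of Klein and Young (1999). Step 3 follows the idea of revealing one piece of an instance per query, which comes from lower bounds in convex optimization (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016).

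**Lemma 5.** *There are absolute constants $c,\theta_0>0$ with the following property. Let $0<\theta\le\theta_0$, $K\ge k$ and $\mu=m/K\ge\theta^{-20}$. Suppose that there is an $(L,K,3\theta)$-rigid family of $M\le\theta^{-K}$ sets of size $k-1$ on at most $K/\theta$ points, where $1\le L\le1/\theta$. Then*
$$c\,\frac ML\cdot\frac{\ln\mu}{\theta^2}$$
*calls are insufficient for $(m,k,K,\theta)$.*

*Proof.* We have $1/\theta\le\mu^{1/20}$, and a small $\theta_0$ makes $\mu$ large. Below, $o(1)$ denotes a quantity that tends to zero with $\theta_0$, uniformly in all other parameters.

**Construction.** Split the $m$ examples into three parts:

- $U$ is the ground set of the family, padded with unused points to size $\lfloor K/\theta\rfloor$.
- $W$ is the union of $J=\lfloor1/(2\theta)\rfloor$ disjoint sets $W_1,\dots,W_J$, each of size $K$. Note that $2\theta\le1/J\le3\theta$.
- $B$ consists of the remaining $n\ge m/2$ examples.

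Set $\gamma=40\theta$ and
$$T=\Big\lfloor\frac{\ln\mu}{12\gamma^2L}\Big\rfloor,\qquad T'=\Big\lceil\frac{4\ln\mu}{\theta^2}\Big\rceil,\qquad\Delta=\lceil K\mu^{2/3}\rceil,\qquad s_t=(T'-t+1)\Delta .$$
For small $\theta_0$ we have $1\le T<T'\le\mu$, and $s_t\ge K$ for all $t\le T'$. Moreover,
$$\frac{2s_1\mu^{1/6}}n\le40\mu^{-1/15}\ln\mu\le\mu^{-1/20}\le\theta. \tag{2}$$
It suffices to show that $MT/8$ calls are insufficient.

For $a\in[M]$, define sign vectors $g_{a,0},\dots,g_{a,J}$ on $U\cup W$. The vector $g_{a,0}$ is $-1$ on $U$ and $+1$ on $W$. For $j\ge1$, the vector $g_{a,j}$ is $+1$ on $(U\setminus O_a)\cup W_j$ and $-1$ elsewhere.

For $a\in[M]$ and $t\in[T']$, draw $\xi_{a,t}\in\{-1,+1\}^B$, with all entries independent and of mean $2\theta$. Independently, draw $a^*$ uniformly from $[M]$.

A *label* is a tuple $(t,a,j,F)$ with $t\in[T']$, $a\in[M]$, $0\le j\le J$, $F\subseteq B$ and $|F|\le s_t$. Its classifier equals $g_{a,j}$ on $U\cup W$. On $B$, it equals $\xi_{a,t}$ with the signs on $F$ reversed. The labels with given $a$ and $t$ form the *block* $(a,t)$.

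The base learner chooses the first maximizing label in a fixed order in which smaller $t$ comes first. Equivalently, classifiers are ordered by their first labels. Let $\mathcal H^-$ consist of all blocks with $t\le T$. Let $\mathcal H^+$ contain in addition the blocks $(a^*,t)$ with $T<t\le T'$.

**Step 1: with probability $1-o(1)$, $\rho_k(\mathcal H^+)\ge\theta$.**

Call $i\in B$ bad if $\frac1{T'}\sum_t\xi_{a^*,t}(i)<\theta$. By Lemma 1, this has probability at most $e^{-T'\theta^2/2}\le\mu^{-2}$. By Markov's inequality, there are at most $K$ bad points with probability at least $1-1/\mu$. In that case, setting each $\xi_{a^*,t}$ to $+1$ on the bad points is a permitted modification. The modified vectors have average at least $\theta$ everywhere on $B$.

Mix these vectors uniformly over $t$. Independently of $t$, give $j=0$ weight $(1-\theta)/2$, and give each $j\ge1$ weight $(1+\theta)/(2J)$. The resulting vote has margin $\theta$ on $U\setminus O_{a^*}$, and margin $-\theta+(1+\theta)/J\ge\theta$ on $W$. Only the $k-1$ points of $O_{a^*}$ have margin below $\theta$.

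**Step 2: with probability $1-o(1)$, $\rho_K(\mathcal H^-)\le0$.**

For each nonempty $A\subseteq[M]$ with $|A|\le L$, and each $i\in B$, define
$$\Lambda_A(i)=\prod_{a\in A}\prod_{t\le T}\big(1-\gamma(\xi_{a,t}(i)-2\theta)\big),\qquad u_A(i)=\min\{\Lambda_A(i),\mu^{1/6}\}.$$
These numbers are positive. By independence, for all $a\in[M]$ and $t\le T$,
$$E[\Lambda_A(i)\xi_{a,t}(i)]=2\theta-\gamma(1-4\theta^2)\mathbf 1[a\in A]\le2\theta-32\theta\,\mathbf 1[a\in A].$$
Also $E[\Lambda_A(i)^2]\le(1+\gamma^2)^{LT}\le\mu^{1/12}$, so truncation costs at most
$$E[\Lambda_A(i)-u_A(i)]\le\mu^{-1/6}E[\Lambda_A(i)^2]\le\mu^{-1/12}\le\theta .$$

By Lemma 1, the average $\frac1n\sum_{i\in B}u_A(i)\xi_{a,t}(i)$ exceeds its mean by $\theta$ with probability at most
$$\exp\big(-n\theta^2/(2\mu^{1/3})\big)\le\exp(-K\mu^{1/2}).$$
There are at most $M^{L+1}T\le\exp(3K\mu^{1/20}\ln\mu)$ triples $(A,a,t)$. So with probability $1-o(1)$, no such deviation occurs. By Eqn. 2, reversing at most $s_1$ signs changes the average by at most a further $\theta$. Consequently, for every $A$ and every $h$ in a block $(a,t)$ with $t\le T$,
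$$\frac1n\sum_{i\in B}u_A(i)h(i)\le5\theta-32\theta\,\mathbf 1[a\in A]. \tag{3}$$

Assume Eqn. 3, and suppose that some $f\in\mathcal C(\mathcal H^-)$ has fewer than $K$ nonpositive margins. Represent $f$ by a distribution on labels with $t\le T$. Let $p_j$ be the probability that the third entry is $j$, and put $p=1-p_0$.

The margin on $W_j$ is $1-2p+2p_j$. It must be positive, because $|W_j|=K$. Averaging over $j\in[J]$ gives $2p-1<2p/J$.

Every margin on $U$ is at most $2p-1$, and $|U|\ge K$, so $p>1/2$. More precisely, for $i\in U$,
$$f(i)=2p-1-2p\Pr[i\in O_a\mid j\ge1].$$
Hence $f(i)>0$ implies $\Pr[i\in O_a\mid j\ge1]<1/J\le3\theta$. The conditional distribution of $a$ given $j\ge1$ therefore has fewer than $K$ heavy points.

By rigidity, some $A$ with $|A|\le L$ has $\Pr[a\in A]\ge p/2>1/4$. Averaging Eqn. 3 over the labels of $f$ gives
$$\frac1n\sum_{i\in B}u_A(i)f(i)\le-3\theta .$$
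But fewer than $K$ margins are negative, so the left side is at least $-K\mu^{1/6}/n\ge-2\mu^{-5/6}>-\theta$. This is a contradiction.

**Step 3: with probability at least $7/8-o(1)$, only members of $\mathcal H^-$ are received.**

Fix an algorithm that makes at most $MT/8$ calls, and use the same random bits in all runs below. For $a\in[M]$ and $t\le T$, obtain $\mathcal H^{a,t}$ from $\mathcal H^-$ by deleting the labels of all blocks $(a,t')$ with $t'\ge t$. If nothing remains, the run on $\mathcal H^{a,t}$ stops after submitting its first vector.

Let $\mathcal E$ be the following event: for all $a$, all $t\le T$, all $t'$ with $t<t'\le T'$, and every $w$ submitted in the run on $\mathcal H^{a,t}$, the best edge in block $(a,t)$ is at least the best edge in block $(a,t')$.

The run on $\mathcal H^{a,t}$ is independent of $\xi_{a,t}$ and $\xi_{a,t'}$. The best edge in a block is a maximum over $j$ plus a maximum over $F$, and the first term is the same in the two blocks. By Lemma 4, each comparison therefore fails with probability at most
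$$\exp(-\Delta^2/(2n))\le\exp(-K\mu^{1/3}/2).$$
There are at most $M^2T'^3\le\mu^{5K}$ comparisons, so $\Pr[\mathcal E]=1-o(1)$.

Call $a$ *exhausted* if each of the blocks $(a,1),\dots,(a,T)$ supplies the chosen label at least once in the run on $\mathcal H^-$. At most $M/8$ indices are exhausted. That run is independent of $a^*$, so $a^*$ is exhausted with probability at most $1/8$.

Suppose that $\mathcal E$ holds and that some block $(a^*,t)$ with $t\le T$ is never chosen in the run on $\mathcal H^-$. We show by induction on the calls that the runs on
$$\mathcal H^{a^*,t}\subseteq\mathcal H^-\subseteq\mathcal H^+$$
coincide. Let $w$ be their common next submission. By $\mathcal E$ and the tie rule, the label chosen for $\mathcal H^+$ is in no block $(a^*,t')$ with $t'>t$. It is thus a label of $\mathcal H^-$, and is also the choice for $\mathcal H^-$. By assumption, it is not in block $(a^*,t)$. So it is a label of $\mathcal H^{a^*,t}$, and is the choice there too. This completes the induction.

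Finally, for small $\theta_0$, the events of the three steps hold together with probability at least $3/4$. Fix values of $(\xi,a^*)$ for which their conditional probability is at least $3/4$. The events of Steps 1 and 2 depend only on these values, so the resulting classes are as required. ∎

*Proof of Theorem 3.* Apply Lemma 5 with $K=k$ and $L=1$. For $k=1$, use the family consisting of the empty set. For $k\ge2$, use Lemma 3 with $\pi=3\theta$. We find that $c\,(c/\theta)^{k-1}\theta^{-2}\ln(m/k)$ calls are insufficient. Since $\ln m\le k\ln(m/k)\le2^k\ln(m/k)$, the theorem follows after decreasing $c$. ∎

The size estimate in Section 5 follows from $|\mathcal H^+|\le MT'(J+1)(m+1)^{s_1}$.

### 6.3 Proof of Corollary 1

The upper bound is Theorem 2. For the lower bounds, take a class $\mathcal H$ on $m-k$ examples and append $k$ new examples. Extend each $f\in\mathcal C(\mathcal H)$ to $\tilde f$ by giving it the value $+1$ on the new examples. Let $h_0$ be $+1$ on the old examples and $-1$ on the new ones. The class
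$$\tilde{\mathcal H}=\{\tilde h:h\in\mathcal H\}\cup\{-\tilde h:h\in\mathcal H\}\cup\{h_0,-h_0\},$$
ordered as listed, is closed under negation. A call for $\tilde{\mathcal H}$ can be simulated by two calls for $\mathcal H$, using the restriction of $w$ to the old examples and its negative.

Coordinatewise, $-\tilde h\le h_0$ and $-h_0\le\tilde h$. So every vote over $\tilde{\mathcal H}$ is dominated by one of the form $\beta h_0+(1-\beta)\tilde f$. This vote has margins $\beta+(1-\beta)f(i)$ on the old examples and $1-2\beta$ on the new ones.

If its $k$th margin exceeds $1/3$, then $\beta<1/3$, and hence $\operatorname{mar}_k(f)>0$. Conversely, if $\operatorname{mar}_k(f)\ge\theta$, then $\beta=(1-\theta)/(3-\theta)$ gives a $k$th margin of at least $(1+\theta)/(3-\theta)$. For the classes of Theorem 3, this yields
$$\rho_k(\tilde{\mathcal H}^-)\le\frac13,\qquad\rho_k(\tilde{\mathcal H}^+)\ge\frac13+\frac{4\theta}9 .$$

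Take $\theta=5\epsilon$. Then the gap exceeds $2\epsilon$, and $m-k\ge k\theta^{-20}$. Given an algorithm making at most $\frac12(c/\theta)^{k+1}\ln(m-k)$ calls, apply Theorem 3 to its simulation. Its runs on $\tilde{\mathcal H}^-$ and $\tilde{\mathcal H}^+$ coincide with probability at least $3/4$.

On that event, a booster fails on $\tilde{\mathcal H}^+$, and an estimator fails on at least one of the two classes. Since $3/4>1/3+1/3$, neither can succeed on both classes with probability $2/3$. Decreasing $c$ gives the stated bound. ∎

### 6.4 Proof of Theorem 4

*Upper bound.* A trial starts from $R=\emptyset$ and runs $\mathrm{Boost}(R)$ a total of $k$ times. Between consecutive runs, it adds $\lambda$ independent draws from $w_R$ to $R$. Thus $|R|\le\lambda r<K$ throughout.

Call $f_R$ successful if $\operatorname{mar}_K(f_R)\ge\rho_k-\epsilon$. If $f_R$ is not successful, then by Lemma 2 the next draws include a new point of $O$ with probability at least $1-e^{-\lambda\epsilon/4}\ge\lambda\epsilon/8$. Once $O\subseteq R$, the same lemma forces success. So a trial produces a successful classifier with probability at least $(\lambda\epsilon/8)^r$.

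Run $\lceil2(8/(\lambda\epsilon))^r\rceil$ independent trials, and output the classifier with the largest $K$th margin. This fails with probability at most $e^{-2}$. Each trial makes $kN$ calls, which gives the upper bound.

*Lower bound.* Put $\theta=2\epsilon$, $\pi=3\theta$ and $q=\lfloor1/(12\ell\epsilon)\rfloor$. For small $\epsilon_0$, we have $q\ge1/(24\ell\epsilon)\ge e^4\lambda$. Let $U=[r]\times[q]$, and draw
$$M=\Big\lfloor q\Big(\frac q{e^4\lambda}\Big)^r\Big\rfloor$$
independent sets $O_a$. Each consists of an independent uniform point from every group $\{g\}\times[q]$.

Let $z=\lfloor r-r/\ell\rfloor+1$. If $\ell=k$, then $z=r$. Otherwise, $r-z<r/\ell$ and $q/\lambda\le e^\ell$. In both cases, $(q/\lambda)^{r-z}\le e^r$. For a fixed $R\subseteq U$ with $|R|\le\lambda r$, a union bound over its subsets of size $z$ gives
$$\Pr[|O_a\cap R|\ge z]\le\frac{(\lambda r/q)^z}{z!}\le e^r(\lambda/q)^z\le(e^2\lambda/q)^r=:P .$$
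The probability that this happens for $q$ or more indices $a$ is at most $(eMP/q)^q\le e^{-rq}$. There are at most $2^{rq}$ sets $R$. So we can fix the family in such a way that, for every such $R$, it happens for fewer than $q$ indices.

This family is $(q,K,\pi)$-rigid. Indeed, suppose that a distribution of $a$ has heavy set $R$ with $|R|\le\lambda r$. Then $E|O_a\setminus R|\le rq\pi\le r/(2\ell)$. With probability at least $1/2$, therefore, $|O_a\setminus R|<r/\ell$, and hence $|O_a\cap R|\ge z$. Fewer than $q$ indices have this property.

Since $q\le1/\theta$ and $M\le q^k\le\theta^{-K}$, Lemma 5 applies with $L=q$ and
$$\frac ML\ge\frac12\,(24e^4\ell\lambda\epsilon)^{-r}.$$
A booster that receives only members of $\mathcal H^-$ outputs an $f$ with $\operatorname{mar}_K(f)\le0<\rho_k(\mathcal H^+)-\epsilon$. Finally, $K\le\lambda k$ and $\lambda\le m/K$ give $\ln m\le(k+1)\ln(m/K)$. As $r\ge1$, the factor $k+1$ and the absolute constants are absorbed into $c^r$. ∎

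## 7. Conclusion

The $k$th margins with constant $k$ give generalization bounds of the same order, but they form a strict hierarchy in the cost of boosting. Each additional ignored example costs a factor $\Theta(1/\epsilon)$. For fixed $k$, this overhead disappears only when the booster may ignore order $1/\epsilon$ times as many examples as the optimum.

Two gaps remain. We have not optimized the exponent 20 in the condition on $m$, and the cost on smaller samples is undetermined. Also, when $k$ grows and $\lambda\ge2$, the bases of the two bounds in Theorem 4 differ by a factor of order $\ell$, which is at most $\ln(1/(\lambda\epsilon))$.

## References

Becker, A., Bar-Yehuda, R., Geiger, D., 2000. Randomized algorithms for the loop cutset problem. *JAIR* 12.

Ben-David, S., Loker, D., Srebro, N., Sridharan, K., 2012. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*. arXiv:1206.6442.

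Breiman, L., 1999. Prediction games and arcing algorithms. *Neural Computation* 11.

Diakonikolas, I., Kane, D. M., Manurangsi, P., 2020. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. *NeurIPS*. arXiv:2007.15220.

Freund, Y., Schapire, R. E., 1999. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29.

Gao, W., Zhou, Z.-H., 2013. On the doubt about margin explanation of boosting. *Artificial Intelligence* 203. arXiv:1009.3613.

Grønlund, A., Larsen, K. G., Mathiasen, A., 2019. Optimal minimal margin maximization with boosting. *ICML*. arXiv:1901.10789.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. *JASA* 58.

Imai, H., Hirakawa, S., 1977. A new multilevel coding method using error-correcting codes. *IEEE Transactions on Information Theory* 23.

Klein, P., Young, N. E., 1999. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *IPCO*.

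Larsen, K. G., Schalburg, N., 2025. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407.

Long, P. M., Servedio, R. A., 2011. Learning large-margin halfspaces with more malicious noise. *NIPS*.

Nemirovski, A., Yudin, D., 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Rätsch, G., Warmuth, M. K., 2005. Efficient margin maximizing with boosting. *JMLR* 6.

Reyzin, L., Schapire, R. E., 2006. How boosting the margin can also boost classifier complexity. *ICML*.

Schapire, R. E., Freund, Y., Bartlett, P., Lee, W. S., 1998. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics* 26.

Shalev-Shwartz, S., Singer, Y., 2010. On the equivalence of weak learnability and linear separability: new relaxations and efficient boosting algorithms. *Machine Learning* 80.

Wang, L., Sugiyama, M., Jing, Z., Yang, C., Zhou, Z.-H., Feng, J., 2011. A refined margin analysis for boosting algorithms via equilibrium margin. *JMLR* 12.

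Warmuth, M. K., Glocer, K., Rätsch, G., 2007. Boosting algorithms for maximizing the soft margin. *NIPS*.

Woodworth, B., Srebro, N., 2016. Tight complexity bounds for optimizing composite objectives. *NIPS*.

Zhai, S., Xia, T., Tan, M., Wang, S., 2013. Direct 0-1 loss minimization and margin maximization with boosting. *NIPS*.
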